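# Optimal Worst-Case Price Calendars for a Logit Demand Model with Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under logit demand with a network effect of strength $\alpha$, a single price earns about $\alpha$ in the best equilibrium and only about $\log\alpha$ in the worst. We ask how much of this gap a seller can recover by announcing a calendar of prices. Forward-looking customers arrive over time and decide once whether to subscribe. Prices may be personalized at random but cannot react to sales, and the seller maximizes long-run average revenue in the worst equilibrium. For $\alpha>4$ and nonnegative intrinsic utility, we solve this problem exactly for every customer discount rate and every sojourn-time distribution with finite mean. An introductory offer followed by one permanent price is optimal or $\epsilon$-optimal. The revenue is $w\alpha+O(\log\alpha)$ for an explicit $w\ge1/2$, and the gap vanishes if customers are sufficiently impatient. Whenever the static model has a gap, two anonymous prices guarantee strictly more than the best static personalized prices.

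**Keywords:** Pricing, Choice Model, Network Effect, Introductory Offer, Equilibrium Selection

## 1 Introduction

This paper concerns the launch of a subscription product whose value to each customer grows with the number of subscribers. Such a product may sell well or badly at the same price, depending on what customers expect of one another. A cautious seller will judge a pricing policy by its worst equilibrium.

Du, Cooper, and Wang [4] solve this problem for a single price under logit demand. If $\alpha$ is the strength of the network effect, then the best-case revenue is asymptotic to $\alpha$ and the worst-case revenue is asymptotic to $\log\alpha$. The gap arises because the cautious seller must price low enough to destroy the equilibrium in which almost nobody buys.

A familiar remedy is to build the network at a low price and then raise the price. This works if customers look only at current sales. Forward-looking customers, however, may expect a price increase to drive later arrivals away, and that expectation can fulfill itself however large the network is today. The seller might therefore need recurring promotions, a standing supply of coupons, or something more elaborate.

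We ask three questions. (i) What long-run revenue can be guaranteed by a calendar of prices announced in advance? (ii) How complicated must the calendar be, and does it help to charge different prices to customers who arrive together? (iii) How do the answers depend on the network effect and on the customers' patience?

We embed the model of [4] in a market with overlapping cohorts. Each customer decides on arrival, and a constant price guarantees exactly its static worst-case revenue. As in [4], we assume $\alpha>4$ and intrinsic utility $y\ge0$. We show that the optimal guarantee is given by the static worst-case formula with a new threshold price. The seller reaches or approaches it with an introductory offer and one permanent price. Recurring promotions and random coupons add nothing. In fact, the worst-case loss from any calendar is at least a constant times the mean squared deviation of its lowest equilibrium from one target level.

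If customers do not discount, the threshold price is exactly $y+\alpha/2$, whatever the distribution of their sojourn times. In general it is $w\alpha+O(\log\alpha)$, where $w$ is the weight that an arriving customer puts on those who came before her. Above a finite discount rate, the seller can guarantee the whole best-case revenue.

We end this section with a brief account of related work. Best-case pricing for this demand model is treated in [3]. Gordon et al. [7] discuss introductory pricing in a closely related model, relying on demand to remain on its high branch as the price rises. Other explanations of low early prices rest on incomplete information [2] or on benefits that come from past buyers [11], and [1] selects equilibria through customers' impulses. We impose no selection rule beyond the worst case.

Worst-case revenue can also be raised by discriminating among customers in a one-shot market. See Segal [16] and, for privately informed buyers, Halac, Lipnowski, and Rappoport [8]. Corollary 4.4 shows that in the logit model a calendar strictly improves on that approach whenever there is a gap to close. Prices that depend on realized participation can remove the coordination problem [5, 17]. We exclude them.

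Our equilibria are a logit version of the perfect foresight paths of Matsui and Matsuyama [12], where the weight $(1+\rho)/(2+\rho)$ found below already appears. Potential and monotonicity methods for such paths are developed in [9, 14]. The price $y+\alpha/2$ is an equal-area, or Maxwell, threshold. Such thresholds are known to govern contagion under symmetric local interaction, both in games [13, 15] and in coding theory [10, 18]. Our Lemma 5.1 adapts the potential argument of [13, 15], and Lemma 5.2 adapts the shifting argument of [18]. These papers take payoffs as given. To our knowledge, the optimization over all calendars is new. Its main ingredient is the upper bound in Theorem 4.1.

## 2 The Model

In the static model, a customer's utility from buying is $y-p+\alpha q+\epsilon$ and her utility from not buying is $\epsilon_0$. Here $p$ is the price, $q$ is the sales level, and $\epsilon,\epsilon_0$ are independent standard Gumbel variables. Write $\sigma(v)=e^v/(1+e^v)$ and $\ell(q)=\log(q/(1-q))$. A static equilibrium solves

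$$q=F(p,q):=\sigma(y-p+\alpha q).\tag{1}$$

The price that supports $q$, and the resulting revenue, are

$$p(q)=y+\alpha q-\ell(q),\qquad \widetilde\pi(q)=q\,p(q).\tag{2}$$

We assume throughout that $y\ge0$ and $\alpha>4$. For $\alpha\le4$ the solution of (1) is unique, so there is no gap to recover.

Now let customers arrive at unit rate. Each stays for a random time, independent of her tastes and unknown to her on arrival. The sojourn time has survival function $S$ and finite mean, which we normalize to 1. We set $S(s)=0$ for $s<0$. Each customer also has a label $i$, uniform on $[0,1]$ and independent of everything else. Labels allow the seller to hand out coupons.

The product is launched at time 0. The seller commits to a *calendar*, which is a measurable function $P:[0,\infty)\times[0,1]\to\mathbb R$ that is bounded on bounded time intervals. A customer with label $i$ who arrives at time $t\ge0$ either subscribes for her whole stay at the rate $P(t,i)$ or never subscribes. Let $x(t,i)$ be the fraction of such customers who subscribe, with $x(t,i)=0$ for $t<0$. The number of subscribers at time $t$ is $\int_0^\infty\!\int_0^1S(s)x(t-s,i)\,di\,ds$.

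A customer receives the static utilities as flows, with $q$ equal to the current number of subscribers and with $\epsilon,\epsilon_0$ fixed during her stay. She discounts at rate $\rho\ge0$. The discounted average network size that she expects on arriving at time $t$ is

$$Kx(t):=\int_{\mathbb R}\int_0^1k(h)\,x(t+h,i)\,di\,dh,\qquad k(h):=\frac{\int_{\mathbb R}e^{-\rho(s+h)}S(s+h)S(s)\,ds}{\int_0^\infty e^{-\rho s}S(s)\,ds}.\tag{3}$$

Let $\Omega=\mathbb R\times[0,1]$ and $\Omega_T=[0,T]\times[0,1]$. An *equilibrium* is a measurable $x:\Omega\to[0,1]$ that vanishes for $t<0$ and satisfies

$$x(t,i)=F\big(P(t,i),Kx(t)\big)\qquad\text{for } t\ge0.\tag{4}$$

Let $Q(P)$ be the set of equilibria. We credit each subscriber's expected total payment to her arrival date. The seller's dynamic worst-case problem is

$$\pi^D=\sup_P\ \inf_{x\in Q(P)}\ \liminf_{T\to\infty}R_T(P,x),\qquad R_T(P,x)=\frac1T\int_{\Omega_T}Px.\tag{DWC}$$

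## 3 Preliminary Analysis

This section recalls the static solution and defines the threshold that governs (DWC). Let $\overline\pi$ and $\underline\pi$ be the optimal static revenues in the best and worst cases.

**Lemma 3.1** ([4, Lemmas 3.1 and 5.1, Proposition 3.2, Theorems 4.1 and 4.2]). *Let $q^L=\frac12-\sqrt{\frac14-\frac1\alpha}$, $q^H=1-q^L$, $p^L=p(q^L)$, and $p^H=p(q^H)$.*

1. *The function $p(q)$ strictly decreases from $\infty$ on $(0,q^L]$, strictly increases on $[q^L,q^H]$, and strictly decreases to $-\infty$ on $[q^H,1)$.*
2. *The function $\widetilde\pi$ is strictly unimodal, with maximizer $\widetilde q>q^H$.*
3. *Let $q^M>q^H$ solve $p(q^M)=p^L$. Then $\overline\pi=\widetilde\pi(\widetilde q)$ and $\underline\pi=\widetilde\pi(\max\{\widetilde q,q^M\})$. As $\alpha\to\infty$, $\overline\pi\sim\alpha$ and $\underline\pi\sim\log\alpha$.*

Note that $0<p^L<p(1/2)<p^H$. Hence there is a unique $q^E\in(q^H,q^M)$ with $p(q^E)=p(1/2)=y+\alpha/2$.

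The kernel $k$ is a probability density. The bound $S\le1$ and a change of variable in (3) give

$$k\le1,\qquad k(-h)=e^{\rho h}k(h).\tag{5}$$

Let $\kappa(r)=\int_{|h|>r}k(h)\,dh$. Let $w=\int_{-\infty}^0k(h)\,dh$ be the weight on earlier arrivals. By (5), $w=1/2$ if $\rho=0$ and $1/2<w<1$ if $\rho>0$.

Write $\langle f,g\rangle=\int_\Omega e^{-\rho t}fg$, where functions of $t$ alone are regarded as functions on $\Omega$. For nonnegative $f$ and $g$, (5) yields

$$\langle f,Kg\rangle=\langle g,Kf\rangle,\qquad \langle1,Kf\rangle=\langle1,f\rangle.\tag{6}$$

The right side of (4) is increasing in $x$. Iterating it from $x=0$ gives an increasing sequence whose limit is an equilibrium. By induction, this *least equilibrium* lies below every measurable $\xi:\Omega\to[0,1]$ with $\xi\ge F(P,K\xi)$ for $t\ge0$.

We next describe temporary losses of sales. For $0<x<1$ and $0\le d\le x$, define

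$$u(x,d)=\ell(x)-\ell(x-d),\qquad U(x,d)=\int_0^du(x,a)\,da.\tag{7}$$

Thus $u(x,d)$ is the fall in utility that lowers the purchase probability from $x$ to $x-d$. We have $u(x,x)=\infty$ and $U(x,x)=-\log(1-x)$. We set $u(0,0)=U(0,0)=0$.

Let $x$ be either an equilibrium or a constant in $(0,1)$. A *dip* of $x$ is a measurable function $d$ on $\Omega$ with $0\le d\le x$ that vanishes outside a bounded time interval. Dips of a constant are required to depend on $t$ only. The *energy* of a dip is the finite number

$$E_x(d)=\langle1,U(x,d)\rangle-\frac\alpha2\langle d,Kd\rangle.\tag{8}$$

A dip is *self-fulfilling* if the expectation of it causes a loss at least as large, that is, if

$$u(x,d)\le\alpha Kd\quad\text{everywhere}.\tag{9}$$

Call a level $q\in(q^H,1)$ *fragile* if the constant $q$ has a dip of negative energy. Let $q^*$ be the supremum of the fragile levels, with $q^*=q^H$ if there are none. The threshold price is $p^*=p(q^*)$. The level $q^*$ depends on $\alpha$, $\rho$, and $S$, but not on $y$.

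**Proposition 3.2.**

1. *If $x$ is the least equilibrium of a calendar, then $E_x(d)\ge0$ for every dip $d$ of $x$.*
2. *We have $q^*\le q^E<q^M$, and $q^*=q^E$ if $\rho=0$.*

All proofs are in Section 5. Part 1 turns the seller's pessimism into a family of inequalities in which prices do not appear. This is what allows us to bound all calendars at once.

## 4 Main Results

We first solve (DWC). We then evaluate the threshold and compare the solution with static pricing.

**Theorem 4.1.** *Let $q^D=\max\{\widetilde q,q^*\}$. Then $\pi^D=\widetilde\pi(q^D)$. More precisely, the following hold.*

1. *Let $q_1\in(q^*,1)$, and let $p_0<p^L$ satisfy $p_0\le p(q_1)$. Suppose the seller charges everyone $p_0$ before time $T_0$ and $p(q_1)$ from then on. If $T_0$ is large enough, then every equilibrium converges to $q_1$ as $t\to\infty$.*

2. *Let $\gamma=\min\{1/2,\ \alpha/4-1\}$. There is a function $e(T)\to0$ such that, for every calendar $P$ and every $T>0$, the least equilibrium $x$ satisfies*
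$$R_T(P,x)\le\widetilde\pi(q^D)-\frac\gamma T\int_{\Omega_T}(x-q^D)^2+e(T).\tag{10}$$

If $\widetilde q>q^*$, then a free introductory period followed by the static best-case price is optimal, and $\pi^D=\overline\pi$. Otherwise, a free period followed by a price just below $p^*$ is $\epsilon$-optimal. In the latter case the introductory price may also be any price below $p^L$. The seller can therefore begin with the static worst-case solution and later raise the price once.

Part 2 explains why nothing more elaborate helps. Suppose that promotions or coupons keep the purchase probability in the least equilibrium a fixed distance from $q^D$ for a positive long-run fraction of customers. Then the calendar is strictly suboptimal. Because $e(T)$ does not depend on the calendar, $\pi^D$ is also the limit of the optimal finite-horizon guarantees.

**Theorem 4.2.**

1. *We have $p^*\ge y+\alpha/2$, with equality if $\rho=0$. For $\rho=0$, it follows that $\pi^D=\overline\pi$ if $p(\widetilde q)\le y+\alpha/2$, and $\pi^D=(y+\alpha/2)\,q^E$ otherwise.*

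2. *We have $p^*\ge p^H-\alpha(1-w)q^H$. If $\rho\ge\alpha/(p^H-p(\widetilde q))$, then $\pi^D=\overline\pi$.*

3. *Suppose $S(s)=e^{-s}$ for $s\ge0$. For $p\in(p^L,p^H)$, let $\nu(p)$ be the unique number for which*
$$\varphi''-\nu(p)\,\varphi'+F(p,\varphi)-\varphi=0\tag{11}$$
*has a decreasing solution on $\mathbb R$ that runs from the largest solution of (1) to the smallest. Then $p^*\le p$ if $\nu(p)\ge\rho/\sqrt{1+\rho}$, and $p^*\ge p$ if $\nu(p)\le\rho/\sqrt{1+\rho}$.*

In part 3, $\nu(p)$ is the speed of a traveling wave in which low sales displace high sales. The result locates $p^*$ by bisection on $[p^L,p^H]$. Table 1 illustrates part 1. Its first row uses the parameters of Figure 1 in [4].

| $\alpha$ | Static worst case $\underline\pi$ | Calendar $\pi^D$ | Static best case $\overline\pi$ |
|---|---|---|---|
| 6 | 3.44 | 3.72 | 3.78 |
| 20 | 4.94 | 11.00 | 16.42 |
| 100 | 6.60 | 51.00 | 94.73 |

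*Table 1: Revenues for $y=1$, $\rho=0$, and any sojourn distribution.*

The next theorem shows that a calendar turns logarithmic growth into linear growth.

**Theorem 4.3.** *For fixed $y$, $\rho$, and $S$, we have $p^*=w\alpha+O(\log\alpha)$ and $\pi^D=w\alpha+O(\log\alpha)$ as $\alpha\to\infty$. For exponential sojourn times, $w=(1+\rho)/(2+\rho)$.*

For intuition, consider a customer who knows that all earlier arrivals subscribed and fears that no later arrival will. She still expects a network of size $w$, so she is likely to subscribe at any price well below $w\alpha$. The same holds for her successors, and the feared collapse never starts. At prices well above $w\alpha$, her fear is self-fulfilling.

Finally, consider personalized pricing in the static model. The seller picks a bounded measurable price $P(i)$ for each label. An equilibrium solves $q=\int_0^1F(P(i),q)\,di$ and yields revenue $\int_0^1P(i)F(P(i),q)\,di$. Let $\pi^P$ be the supremum over $P$ of the worst equilibrium revenue.

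**Corollary 4.4.** *We have $\underline\pi\le\pi^P\le\pi^D\le\overline\pi$. If $\underline\pi<\overline\pi$, then $\pi^P<\pi^D$.*

Taking $\rho=0$ shows that $\pi^P\le y+\alpha/2$. When $\rho>0$, the advantage of two anonymous prices over static personalization therefore grows linearly in $\alpha$.

## 5 Proofs and Auxiliary Results

We use the following identity twice. If $d\le d'$ are dips of $x$, then (6) gives

$$E_x(d')-E_x(d)=\langle1,U(x,d')-U(x,d)\rangle-\alpha\langle d'-d,Kd'\rangle+\frac\alpha2\langle d'-d,K(d'-d)\rangle.\tag{12}$$

Since $u(x,\cdot)$ is increasing, we also have, wherever $d<d'$,

$$(d'-d)\,u(x,d)\le U(x,d')-U(x,d)\le(d'-d)\,u(x,d').\tag{13}$$

**Lemma 5.1.** *If $x$ has a dip of negative energy, then it has a self-fulfilling dip of negative energy.*

*Proof.* Let $g(x,v)=x-\sigma(\ell(x)-v)$, with $g(0,v)=0$. For $x>0$, $g(x,\cdot)$ is the inverse of $u(x,\cdot)$. Starting from the given dip $d_0$, define
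$$d_{n+1}=\min\{d_n,\ g(x,\alpha Kd_n)\}.$$
Wherever $d_{n+1}<d_n$, we have $u(x,d_{n+1})=\alpha Kd_n$. Hence (12) and the first inequality in (13) give $E_x(d_{n+1})\le E_x(d_n)$. The dips $d_n$ decrease to a dip $d$. By dominated convergence, $E_x(d)\le E_x(d_0)<0$ and $d\le g(x,\alpha Kd)$. The last inequality is (9). $\square$

**Proof of Proposition 3.2.** Suppose part 1 fails. Lemma 5.1 gives a nonzero self-fulfilling dip $d$. For $t\ge0$, (9) and (4) imply
$$x-d\ \ge\ \sigma(\ell(x)-\alpha Kd)=F(P,K(x-d)).$$
Since $x$ is the least equilibrium, $x\le x-d$. This is a contradiction.

For part 2, note that for $0\le a\le q$,
$$W_q(a):=U(q,a)-\frac\alpha2a^2=\int_{q-a}^q\big(p(z)-p(q)\big)\,dz.$$
The function $p(z)-p(q^E)$ is antisymmetric about $z=1/2$. It is positive on $(0,1-q^E)$ and $(1/2,q^E)$, and negative on $(1-q^E,1/2)$. Thus $W_{q^E}\ge0$. If $q>q^E$, then $p(q)\le p(z)$ for all $z\in[q^E,q]$, so $W_q\ge0$ as well.

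By (6) and the inequality $2d(t)d(t')\le d(t)^2+d(t')^2$, we have $\langle d,Kd\rangle\le\langle1,d^2\rangle$. Therefore $E_q(d)\ge\langle1,W_q(d)\rangle\ge0$ for all $q\ge q^E$. This proves $q^*\le q^E$.

Next let $\chi_L$ be the indicator of $[0,L]$. By (5),
$$\langle\chi_L,K\chi_L\rangle=2\int_0^Le^{-\rho t}\int_0^{L-t}k(h)\,dh\,dt.$$
Hence, for every $\rho\ge0$ and $0\le a\le q$,

$$\lim_{L\to\infty}\frac{E_q(a\chi_L)}{\langle1,\chi_L\rangle}=U(q,a)-\alpha(1-w)a^2.\tag{14}$$

If $\rho=0$, this limit is $W_q(a)$. For $q\in(q^H,q^E)$ and $a=2q-1$, antisymmetry gives $W_q(a)=a\,(p(1/2)-p(q))<0$. So all such $q$ are fragile. $\square$

**Proof of Theorem 4.1.** We prove parts 1 and 2 using Lemmas 5.2 and 5.3 below. The formula for $\pi^D$ follows from them. Part 1 gives $\pi^D\ge\widetilde\pi(q_1)$ for all $q_1>q^*$, and so $\pi^D\ge\widetilde\pi(q^D)$ by continuity. Part 2 gives the reverse inequality.

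*Part 1.* Let $p_1=p(q_1)$. Choose $q$ with $q^*<q<\min\{q_1,q^M\}$, and put $\delta=(p(q)-p_1)/2>0$.

The iterates of $a\mapsto F(p_0,a)$ from 0 increase to the unique solution of $p(a)=p_0$, which exceeds $q^M$. By continuity, there are $n\ge1$ and $\eta\in(0,1)$ such that the sequence
$$a_0=0,\qquad a_{j+1}=F(p_0,(1-\eta)a_j)$$
has $a_n>q$. Choose $r>0$ with $\kappa(r)\le\min\{\eta,\delta/\alpha\}$, and let $T_0\ge(2n+1)r$.

Let $x$ be any equilibrium. By (4), it depends on $t$ only. Induction on $j\le n$ shows that $x\ge a_j$ on $[jr,T_0-jr]$. In particular, $x>q$ on $[nr,t_0]$, where $t_0=(n+1)r$.

Define $d(t)=(q-x(t))^+$ for $t\ge t_0$, and $d(t)=0$ otherwise. Then $x\ge q-d$ on $[nr,\infty)$, so $Kx\ge q-Kd-\kappa(r)$ on $[t_0,\infty)$. The price never exceeds $p_1$. Wherever $d>0$, we therefore have
$$\ell(q-d)=\ell(x)\ \ge\ y-p_1+\alpha q-\alpha Kd-\delta=\ell(q)+\delta-\alpha Kd.$$
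Since $q$ is not fragile, Lemma 5.2 forces $d\equiv0$.

Let $x_-$ and $x_+$ be the lower and upper limits of $x(t)$ as $t\to\infty$. We have $q\le x_-\le x_+<1$. By (4), $x_-\ge F(p_1,x_-)$ and $x_+\le F(p_1,x_+)$. Equivalently, $p(x_-)\le p_1\le p(x_+)$. Since $p$ is strictly decreasing on $[q,1)$, we conclude that $x_-=x_+=q_1$.

*Part 2.* Let $x$ be the least equilibrium of $P$. Put $X(t)=\int_0^1x(t,i)\,di$ for $t\in[0,T]$ and $X(t)=0$ otherwise. Define
$$I=\int_{\Omega_T}x^2,\qquad \Delta(h)=I-\int_{\mathbb R}X(t)X(t+h)\,dt.$$
By the Cauchy–Schwarz inequality, $\Delta\ge0$.

On $\Omega_T$ we have $P=y+\alpha Kx-\ell(x)$ and $Kx(t)\le KX(t)+\kappa(T-t)$. Hence

$$T\,R_T(P,x)\le\int_{\Omega_T}\widetilde\pi(x)-\alpha\int_{\mathbb R}k\Delta+\alpha\int_0^T\kappa.\tag{15}$$

The last term is $o(T)$ and does not depend on $P$. If $q^*\le\widetilde q$, then (10) follows from (15) and part 1 of Lemma 5.3.

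Suppose now that $q^*>\widetilde q$, and fix a fragile $q>\widetilde q$. By Lemma 5.1, $q$ has a self-fulfilling dip of negative energy. Write it as $qc$, where $c:\mathbb R\to[0,1)$. Translation in time multiplies the energy by a positive constant and preserves (9). We may therefore assume that $c$ vanishes outside some interval $[0,L]$. Let $N=\langle1,c\rangle>0$ and $\beta=\langle c,Kc\rangle/N\in[0,1]$. For $z\in(0,1)$, define

$$A(z)=\frac{\langle1,U(z,zc)\rangle}{N},\qquad G(z)=\frac{E_z(zc)}N=A(z)-\frac{\alpha\beta}2z^2.\tag{16}$$

We test the least equilibrium against translates of this shape. Let $T\ge L$. For $\tau\in[0,T-L]$, the function $d_\tau(t,i)=c(t-\tau)x(t,i)$ is a dip of $x$. Proposition 3.2 gives $e^{\rho\tau}E_x(d_\tau)\ge0$, which reads
$$\int_0^L\!\!\int_0^1e^{-\rho s}\,U\big(x(\tau+s,i),\,c(s)x(\tau+s,i)\big)\,di\,ds\ \ge\ \frac\alpha2\int_0^L\!\!\int_{\mathbb R}e^{-\rho s}c(s)c(s+h)k(h)X(\tau+s)X(\tau+s+h)\,dh\,ds.$$

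Integrate over $\tau\in[0,T-L]$ and divide by $N$. Since $U\ge0$, the left side becomes at most $\int_{\Omega_T}A(x)$. On the right side, $0\le X\le1$ implies, for each $s\in[0,L]$,
$$\int_0^{T-L}X(\tau+s)X(\tau+s+h)\,d\tau\ \ge\ I-\Delta(h)-L.$$
Define
$$k_c(h)=\frac{k(h)}N\int_0^Le^{-\rho s}c(s)c(s+h)\,ds.$$
Then $\int k_c=\beta$, and $0\le k_c\le k$ because $c\le1$. We obtain $\int_{\Omega_T}A(x)\ge\frac\alpha2\big(\beta I-\int k\Delta-L\big)$, that is,

$$0\le\int_{\Omega_T}G(x)+\frac\alpha2\int_{\mathbb R}k\Delta+\frac{\alpha L}2.\tag{17}$$

Take $\lambda\in[0,1]$ from part 2 of Lemma 5.3, and add $\lambda$ times (17) to (15). The nonnegative term $\int k\Delta$ gets a negative coefficient and can be dropped. This gives
$$R_T(P,x)\le\frac1T\int_{\Omega_T}(\widetilde\pi+\lambda G)(x)+o(1)\le\widetilde\pi(q)-\frac\gamma T\int_{\Omega_T}(x-q)^2+o(1),$$
uniformly in $P$. Since $(x-q^*)^2\le(x-q)^2+2|q-q^*|$, we have
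$$\limsup_{T\to\infty}\ \sup_P\left[R_T(P,x)+\frac\gamma T\int_{\Omega_T}(x-q^*)^2\right]\le\widetilde\pi(q)+2\gamma|q-q^*|.$$
The supremum is finite for each $T$ by (15). Letting $q\to q^*$ through fragile levels proves (10). $\square$

**Lemma 5.2.** *Let $q\in(q^H,1)$ and $\delta>0$. Let $d:\mathbb R\to[0,q)$ be measurable, not identically zero, and zero on some half-line $(-\infty,t_0)$. If $u(q,d)+\delta\le\alpha Kd$ wherever $d>0$, then $q$ is fragile.*

*Proof.* After a translation, $d=0$ on $(-\infty,0]$. Let $D(t)=\sup_{s\le t}d(s)$. Both $D$ and $KD$ are nondecreasing, and $D\ge d$. If $s\le t$ and $d(s)>0$, then $u(q,d(s))+\delta\le\alpha KD(t)$. Taking the supremum over such $s$ gives
$$u(q,D)+\delta\le\alpha KD\quad\text{wherever } D>0.$$

Let $\eta=\delta/\alpha$. Define $d_n(t)=D(t+n\eta)$ for $t\le0$, and $d_n(t)=0$ for $t>0$. These are dips of $q$, with $0=d_0\le d_1\le\cdots$. For $t\le0$ we have $Kd_n(t)\ge KD(t+n\eta)-\kappa(-t)$. So, wherever $d_n(t)>0$,
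$$u(q,d_n(t))-\alpha Kd_n(t)\le\alpha\kappa(-t)-\delta.$$
Because $k\le1$, we also have
$$K(d_n-d_{n-1})\le\int_{\mathbb R}(d_n-d_{n-1})=\int_{(n-1)\eta}^{n\eta}D\le\eta.$$
Apply (12) and the second inequality in (13) to each pair $d_{j-1}\le d_j$, and sum over $j\le n$. This yields
$$E_q(d_n)\le\int_{-\infty}^0e^{-\rho t}d_n(t)\left(\alpha\kappa(-t)-\frac\delta2\right)dt.$$
Choose $r$ with $\alpha\kappa(r)\le\delta/4$. The integral over $[-r,0]$ is bounded in $n$. The rest is at most $-\frac\delta4\int_{-\infty}^{-r}d_n$. This tends to $-\infty$, because $d_n(t)\uparrow\sup d>0$ for each $t\le0$. Thus $E_q(d_n)<0$ for large $n$. $\square$

**Lemma 5.3.**

1. *For all $z\in(0,1)$, we have $\widetilde\pi(z)\le\widetilde\pi(\widetilde q)-\gamma(z-\widetilde q)^2$.*
2. *Let $q>\widetilde q$, let $qc$ be a self-fulfilling dip of $q$ with negative energy, and define $G$ by (16). There is $\lambda\in[0,1]$ such that, for all $z\in(0,1)$,*
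$$\widetilde\pi(z)+\lambda G(z)\le\widetilde\pi(q)-\gamma(z-q)^2.$$

*Proof.* We begin with part 2. Differentiating (7) gives
$$\frac{d}{dz}U(z,zc)=\frac c{1-z}-(1-c)\,u(z,zc),\qquad u(z,zc)=\log\left(1+\frac{c}{(1-c)(1-z)}\right).$$
Thus $0\le(1-c)u(z,zc)\le c/(1-z)$, which also justifies differentiating under the integral in (16). The function $u(z,zc)$ is convex in $z$, since its second derivative is
$$\frac1{(1-z)^2}-\frac{(1-c)^2}{(1-(1-c)z)^2}\ge0.$$
Hence $\psi(z):=\langle1-c,\,u(z,zc)\rangle/N$ is convex, and $0\le\psi(z)\le1/(1-z)$. For $J_\lambda=\widetilde\pi+\lambda G$, we have

$$J_\lambda'(z)=y+(2-\lambda\beta)\alpha z-\ell(z)-\frac{1-\lambda}{1-z}-\lambda\psi(z).\tag{18}$$

We first choose $\lambda$. By (9), $u(q,qc)\le\alpha qKc$. With (6), this gives
$$\psi(q)\le\frac{\alpha q\,\langle1-c,Kc\rangle}N=\alpha q(1-\beta).$$
Therefore $J_1'(q)\ge p(q)$, which is positive because $q^H<q\le q^E$. On the other hand, $J_0'(q)=\widetilde\pi'(q)\le0$. So there is $\lambda\in[0,1]$ with $J_\lambda'(q)=0$.

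We now show that this stationary point is a global maximum. For $z\le1/2$, we have $-\ell(z)\ge2-4z$ and $1/(1-z)\le1+2z$. By (18) and $y\ge0$,
$$J_\lambda'(z)\ge\alpha z-\ell(z)-\frac1{1-z}\ge1+(\alpha-6)z\ge2\gamma\qquad\text{for } 0<z\le1/2.$$
On $[1/2,1)$, the functions $\ell(z)$, $1/(1-z)$, and $\psi(z)$ are convex, so $J_\lambda'$ is concave. It is at least $2\gamma$ at $1/2$ and vanishes at $q$. Combining these facts gives
$$J_\lambda'(z)\ge2\gamma(q-z)\ \text{ for } z\le q,\qquad J_\lambda'(z)\le2\gamma(q-z)\ \text{ for } z\ge q.$$
Integration yields $J_\lambda(z)\le J_\lambda(q)-\gamma(z-q)^2$. Finally, $J_\lambda(q)\le\widetilde\pi(q)$ because $G(q)<0$.

Part 1 follows from the preceding paragraph with $\lambda=0$ and $q=\widetilde q$. $\square$

**Proof of Theorem 4.2.** Part 1 follows from Proposition 3.2 and Theorem 4.1.

*Part 2.* The bound on $p^*$ is immediate if no level is fragile. Let $q$ be fragile, and let $d$ be a self-fulfilling dip of $q$ with negative energy. Put $M=\sup d>0$. By (9), $u(q,M)\le\alpha M$, which means $p(q-M)\le p(q)$. Hence $q-M<q^H$, and the bounded set $\{t:d(t)>q-q^H\}$ is nonempty.

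Let $\underline t$ be the infimum of this set, and let $t_n\to\underline t$ within the set. Then
$$\ell(q)-\ell(q^H)\le\alpha Kd(t_n)\le\alpha\left(q-q^H+q^H\int_{\underline t-t_n}^\infty k\right)\longrightarrow\alpha(q-wq^H).$$
Rearranging gives $p(q)\ge p^H-\alpha(1-w)q^H$. Letting $q\to q^*$ proves the bound.

For $\rho>0$, (5) gives $1-w=\int_0^\infty e^{-\rho h}k(-h)\,dh\le1/\rho$. The stated condition on $\rho$ thus implies $p^*>p(\widetilde q)$, and so $q^D=\widetilde q$.

*Part 3.* We use the following classical fact; see [6]. Let $f$ be continuously differentiable on $[a,b]$. Suppose it vanishes at $a$, at $b$, and at exactly one interior point, with $f'(a)<0$ and $f'(b)<0$. Then there is a unique $\nu$ for which $\varphi''-\nu\varphi'+f(\varphi)=0$ has a decreasing solution with $\varphi(-\infty)=b$ and $\varphi(\infty)=a$. This solution has $\varphi'(\pm\infty)=0$.

Let $q_-<q^L$ and $q_+>q^H$ be the extreme solutions of (1). The fact applies to $f(z)=F(p,z)-z$ on $[q_-,q_+]$, because $f'(q_\pm)=\alpha q_\pm(1-q_\pm)-1<0$.

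For exponential sojourn times, (3) gives

$$k(h)=\frac{1+\rho}{2+\rho}\,e^{h}\ \ (h\le0),\qquad k(h)=\frac{1+\rho}{2+\rho}\,e^{-(1+\rho)h}\ \ (h\ge0).\tag{19}$$

Integration by parts shows that $\Phi=K\big[\Phi-(\Phi''-\rho\Phi')/(1+\rho)\big]$ whenever $\Phi$, $\Phi'$, and $\Phi''$ are bounded and continuous. For $\Phi(t)=\varphi(t\sqrt{1+\rho})$, equation (11) then becomes

$$\Phi=K[F(p,\Phi)]+\zeta K|\Phi'|,\qquad\zeta=\frac{\nu(p)\sqrt{1+\rho}-\rho}{1+\rho}.\tag{20}$$

Suppose $\zeta\ge0$, and put $\xi=F(p,\Phi)$. By (20), $\ell(\xi)\ge y-p+\alpha K\xi$. For $q\in(q^H,q_+)$, the function $d=(q-\xi)^+$ is not identically zero and vanishes near $-\infty$. Since $K\xi\ge q-Kd$, we have $u(q,d)+p(q)-p\le\alpha Kd$ wherever $d>0$. Lemma 5.2 shows that $q$ is fragile. Thus $q^*\ge q_+$ and $p^*\le p$.

Suppose $\zeta\le0$, and assume that some $q>q_+$ is fragile. Let $d$ be a self-fulfilling dip of $q$ with negative energy, and put $z=q-Kd$. The function $z$ is continuous and tends to $q$ at $\pm\infty$. By (9), $q-d\ge F(p(q),z)$, so
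$$z\ge K[F(p(q),z)].$$
The minimum $m$ of $z$ is less than $q$ and satisfies $m\ge F(p(q),m)$. Hence $p(m)\le p(q)<p$, which implies $q_-<m<q^H$.

The set $\{z\le q_+\}$ is compact. On this set, $\Phi(\cdot-\tau)$ converges uniformly to $q_-$ as $\tau\to-\infty$, and to $q_+$ as $\tau\to\infty$. Off this set, $\Phi(\cdot-\tau)<z$ for every $\tau$. So for some $\tau$ we have $\Phi(\cdot-\tau)\le z$ everywhere, with equality at some point $t$. At that point, (20) gives
$$z(t)\ge K[F(p(q),z)](t)>K[F(p,\Phi)](t-\tau)\ge\Phi(t-\tau),$$
a contradiction. Thus $q^*\le q_+$ and $p^*\ge p$. $\square$

**Proof of Theorem 4.3.** Since $q^H(1-q^H)=1/\alpha$, we have $1/\alpha\le1-q^H\le2/\alpha$ and $\ell(q^H)\le\log\alpha$. Part 2 of Theorem 4.2 gives
$$p^*\ge y+\alpha wq^H-\ell(q^H)\ge w\alpha-\log\alpha-2.$$

For the other direction, take $a=q$ in (14). It shows that $q\in(q^H,1)$ is fragile if $-\log(1-q)<\alpha(1-w)q^2$. For large $\alpha$, the level $q=1-e^{1-\alpha(1-w)}$ exceeds $q^H$ and meets this condition. Hence
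$$p^*\le p(q)=y+w\alpha+1+o(1).$$

Since $w<1$ and $p(\widetilde q)\ge\overline\pi\sim\alpha$, we have $q^*>\widetilde q$ for large $\alpha$. Then $\pi^D=q^*p^*$ with $1-2/\alpha\le q^*<1$, which proves the estimate for $\pi^D$. The value of $w$ in the exponential case follows from (19). $\square$

**Proof of Corollary 4.4.** The inequality $\underline\pi\le\pi^P$ holds by definition, and $\pi^D\le\overline\pi$ follows from Theorem 4.1.

Given static prices $P(i)$, let $f_P(a)=\int_0^1F(P(i),a)\,di$. Let $a_P$ be the least fixed point of $f_P$, and put $x_P(i)=F(P(i),a_P)$. Regard $P$ as a calendar that is constant in time, and let $x$ be its least equilibrium. Then $x\le x_P$. Also, $a=\liminf_{t\to\infty}\int_0^1x(t,i)\,di$ satisfies $a\ge f_P(a)$, so $a\ge a_P$. It follows that $Kx(t)\to a_P$ and $x(t,i)\to x_P(i)$. Letting $T\to\infty$ in (10) gives

$$\int_0^1Px_P\,di\le\pi^D-\gamma\int_0^1(x_P-q^D)^2\,di.\tag{21}$$

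Hence $\pi^P\le\pi^D$.

Suppose $\underline\pi<\overline\pi$. Then $\widetilde q<q^M$, so $q^D<q^M$ and $p(q^D)>p^L$. If $\pi^P=\pi^D$, then (21) yields a sequence $P_n$ with $x_{P_n}\to q^D$ in $L^2$. Therefore $a_{P_n}\to q^D$, and
$$P_n=y+\alpha a_{P_n}-\ell(x_{P_n})\to p(q^D)\quad\text{in measure}.$$
It follows that $f_{P_n}(q^L)\to F(p(q^D),q^L)<q^L$. So $a_{P_n}\le q^L$ for large $n$, which contradicts $a_{P_n}\to q^D$. $\square$

## References

[1] R. Akerlof, R. Holden, and L. Rayo. Network externalities and market dominance. Working paper, 2018.

[2] L. M. B. Cabral, D. J. Salant, and G. A. Woroch. Monopoly pricing with network externalities. *International Journal of Industrial Organization*, 17:199–214, 1999.

[3] C. Du, W. L. Cooper, and Z. Wang. Optimal pricing for a multinomial logit choice model with network effects. *Operations Research*, 64(2):441–455, 2016.

[4] C. Du, W. L. Cooper, and Z. Wang. Optimal worst-case pricing for a logit demand model with network effects. *Operations Research Letters*, 46(3):345–351, 2018.

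[5] P. H. Dybvig and C. S. Spatt. Adoption externalities as public goods. *Journal of Public Economics*, 20(2):231–247, 1983.

[6] P. C. Fife and J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Archive for Rational Mechanics and Analysis*, 65:335–361, 1977.

[7] M. B. Gordon, J.-P. Nadal, D. Phan, and V. Semeshenko. Entanglement between demand and supply in markets with bandwagon goods. arXiv:1209.1321, 2012.

[8] M. Halac, E. Lipnowski, and D. Rappoport. Pricing for coordination. Working paper.

[9] J. Hofbauer and G. Sorger. Perfect foresight and equilibrium selection in symmetric potential games. *Journal of Economic Theory*, 85(1):1–23, 1999.

[10] S. Kudekar, T. Richardson, and R. Urbanke. Wave-like solutions of general one-dimensional spatially coupled systems. arXiv:1208.5273, 2012.

[11] A. Makhdoumi, A. Malekian, and A. Ozdaglar. Strategic dynamic pricing with network effects. arXiv:1706.01131, 2017.

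[12] A. Matsui and K. Matsuyama. An approach to equilibrium selection. *Journal of Economic Theory*, 65(2):415–434, 1995.

[13] S. Morris. Contagion. *Review of Economic Studies*, 67(1):57–78, 2000.

[14] D. Oyama, S. Takahashi, and J. Hofbauer. Monotone methods for equilibrium selection under perfect foresight dynamics. *Theoretical Economics*, 3(2):155–192, 2008.

[15] M. Pęski. Fuzzy conventions. arXiv:2108.13474, 2021.

[16] I. Segal. Coordination and discrimination in contracting with externalities: Divide and conquer? *Journal of Economic Theory*, 113(2):147–181, 2003.

[17] E. G. Weyl. A price theory of multi-sided platforms. *American Economic Review*, 100(4):1642–1672, 2010.

[18] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Transactions on Information Theory*, 60(11):6943–6965, 2014.
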